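\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\emgf}{\epsilon_{\mathrm{MGF}}}
\newcommand{\jsm}{J_{\mathrm{SM}}}
\DeclareMathOperator{\law}{law}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Convergence for Prediction-Correction\\ via Entropy Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A score-based generative model can be initialized by running Langevin dynamics with the learned score. Pedrotti, Maas and Mondelli proved that the resulting sampler converges in Wasserstein distance while the length of the forward process stays fixed. Their argument imports \emph{(i)} a log-Sobolev inequality for subgaussian mixtures, \emph{(ii)} the Otto--Villani theorem, \emph{(iii)} a convergence theorem for inexact Langevin dynamics, and \emph{(iv)} differential calculus in Wasserstein space. We prove their theorem, under the same assumptions and with the same constants, without importing any of these results. The main step is a contraction of relative entropy under Gaussian denoising, which follows from a fourth moment computation. The only log-Sobolev and transport inequalities that we quote are those of the Gaussian measure.
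\end{abstract}

\section{Introduction}

Score-based generative models sample from an unknown distribution $p$ by learning to undo a process that adds noise to it \cite{song}. If noise is added up to time $T_1$, the reverse process ought to start from the perturbed law $p_{T_1}$. Starting from a Gaussian instead leaves an error that disappears only as $T_1\to\infty$. Pedrotti, Maas and Mondelli \cite{pmm} avoid this limit by first approximating $p_{T_1}$ with Langevin dynamics. Their main result \cite[Thm.~4.1]{pmm} bounds the Wasserstein error of this two-stage sampler, for a time $T_1$ that does not depend on the desired accuracy.

The difficulty is that $p$ is only assumed to have subgaussian norm, so $p_{T_1}$ need not be log-concave. The proof in \cite{pmm} obtains a log-Sobolev inequality from a theorem of Chen, Chewi and Niles-Weed \cite{ccn}. That theorem in turn requires a Poincar\'e inequality, a defective log-Sobolev inequality and a tightening argument. The constant is then improved by a convolution inequality \cite{ww}, the Langevin stage is handled by a theorem of \cite{yw}, and entropy is converted to Wasserstein distance by the Otto--Villani theorem \cite{ov}. Finally, the reverse process is analyzed by differentiating $W_2$ along absolutely continuous curves of measures.

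\paragraph{Main contribution.}
We give a short proof of the full statement of \cite[Thm.~4.1]{pmm}. It rests on one estimate (Theorem~\ref{thm:contraction}): when the Gaussian noise is large compared with the signal, sampling the signal from its posterior contracts relative entropy. By the chain rule, nearly all the entropy relative to $p_{T_1}$ is then entropy relative to individual Gaussians. Both the log-Sobolev inequality and the transport inequality pass from the Gaussian to $p_{T_1}$ in a few lines. No Poincar\'e inequality, tightening or Otto--Villani theorem is needed. Each of the two stages of the sampler then takes one differential inequality, which we prove directly.

\paragraph{Paper organization.}
Section~\ref{sec:related} records where the ideas come from, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:main} states the results and outlines the argument, and Section~\ref{sec:concl} comments on its scope. Appendix~\ref{app:aux} lists the classical facts that we quote. Appendices~\ref{app:main} and~\ref{app:contraction} contain the complete proofs.

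\section{Related work}\label{sec:related}

Functional inequalities for Gaussian convolutions were studied in \cite{zim,ww,bgmz,ccn}. The closest work is \cite{ccn}, from which we keep the chain rule decomposition and a Cauchy--Schwarz bound in terms of the $\chi^2$-divergence. Our splitting of the noise into independent pieces plays the role of \cite[Rmk.~3]{ccn}. Proving an $L^2\to L^4$ contraction by expanding a fourth power goes back to Glimm \cite{glimm} and Bonami \cite{bonami}, and the link between hypercontractivity and entropy contraction goes back to Ahlswede and G\'acs \cite{ag}. Wang \cite[Sec.~2]{wang} combines these two steps for Markov semigroups, and Lemma~\ref{lem:twothirds} adapts the combination to a Gaussian channel. Transferring an entropy inequality from the components of a mixture to the mixture is also a theme of \cite{ce}. Deriving a transport inequality by summing the steps of a Gibbs sampler is an idea of Marton \cite{marton}.

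For the Langevin stage, the entropy estimate is due to Yang and Wibisono \cite[Thm.~1]{yw}, up to a factor $2$ in the bias. So is the use of the variational formula to absorb the score error. We carry out the computation on test functions, in the manner of \cite{gross,bgl}, so that no regularity of the law of the diffusion is required. For the reverse process, \cite{pmm} follows \cite{kfl}. We instead compare trajectories, as is common in the analysis of flow matching \cite{av,bdd}; see \cite[Prop.~3.4]{fm} for a version with a one-sided Lipschitz constant. What we add is Theorem~\ref{thm:contraction}, and the observation that it supplies both functional inequalities with constants good enough for \cite[Thm.~4.1]{pmm}.

\section{Preliminaries}\label{sec:prelim}

Let $X\sim p$ take values in $\R^d$. The forward process is the Ornstein--Uhlenbeck process $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0=X$. Its law $p_t$ is that of $e^{-t}X+\sqrt{1-e^{-2t}}\,Z$, with $Z$ an independent standard Gaussian. For $t>0$ it has a smooth positive density, which solves
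\begin{equation}\label{eq:fp}
\partial_tp_t=\nabla\cdot\big(p_t\,(x+\nabla\log p_t)\big).
\end{equation}
An estimator $s_\theta(t,\cdot)$ of the score $\nabla\log p_t$ has error and losses
\[
\mathcal E_t=s_\theta(t,\cdot)-\nabla\log p_t,\qquad
b(t)=\int|\mathcal E_t|^2\,dp_t,\qquad
\jsm(\theta)=2\int_0^{T_1}b(t)\,dt .
\]

\paragraph{Notation.}
We write $\gamma_{x,v}=\mathcal N(x,vI_d)$, $\gamma_v=\gamma_{0,v}$ and $\gamma=\gamma_1$, and use the same symbol for a measure and its Lebesgue density. For probability measures $\nu=f\mu$, the relative entropy is $\KL\nu\mu=\int\log f\,d\nu$. The relative Fisher information is $\mathcal I_\mu(\nu)=\int|\nabla\log f|^2\,d\nu$. Inequalities involving $\mathcal I_\mu(\nu)$ are asserted, and needed, only when $\log f$ is $C^1$ and bounded with bounded gradient. The quadratic Wasserstein distance is $W_2$, and
\[
K=\|X\|_{\mathrm{SG}}=\inf\big\{k>0:\ \E e^{|X|^2/k^2}\le2\big\}.
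\]
Thus $\E e^{c|X|^2}\le 2$ whenever $cK^2\le1$, and $\E|X|^2\le K^2$ by Jensen's inequality.

\section{Wasserstein convergence via entropy contraction}\label{sec:main}

\paragraph{Description of the algorithm.}
The sampler of \cite{pmm} consists of a Langevin stage followed by a deterministic reverse stage:
\begin{align}
dZ_t&=s_\theta(T_1,Z_t)\,dt+\sqrt2\,dB_t, & Z_0&\sim\gamma, & 0&\le t\le T_2,\label{eq:langevin}\\
\dot Y_t&=Y_t+s_\theta(T_1-t,Y_t), & Y_0&=Z_{T_2}, & 0&\le t\le T_1-\tau.\label{eq:reverse}
\end{align}
We write $q_0=\law(Z_{T_2})$, and $p_\theta=\law(Y_{T_1-\tau})$ for the output.

\paragraph{Assumptions.}
These are the assumptions of \cite{pmm}.
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} The map $s_\theta\colon[0,T_1]\times\R^d\to\R^d$ is Lipschitz. Its one-sided Lipschitz constant at time $t$ is $L_s(t)\in\R$, so that $(s_\theta(t,x)-s_\theta(t,y))\cdot(x-y)\le L_s(t)|x-y|^2$ for all $x,y$.
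\item\label{a2} $K<\infty$.
\end{enumerate}

\paragraph{Performance of the algorithm.}
We prove the following result. Its last assertion is the variant stated in \cite{pmm} in the discussion after the theorem.

\begin{theorem}[{\cite[Thm.~4.1]{pmm}}]\label{thm:main}
Assume \ref{a1}--\ref{a2}. Let $0<\delta<1$, $T_2>0$,
\[
T_1\ge\frac12\log\Big(2+172\frac{K^2}{\delta}+\frac d{2\delta}\Big),
\qquad 0<\tau\le\min\Big\{T_1,\frac d{2K^2}\Big\},
\]
and define
\[
\emgf=\log\int\exp\Big(\frac{|\mathcal E_{T_1}|^2}{1-\delta}\Big)dp_{T_1},
\qquad
I_\tau(t)=\exp\Big(t-\tau+\int_\tau^tL_s(r)\,dr\Big).
\]
Then
\begin{align}
W_2(p,p_\theta)&\le\sqrt{3\tau d}+\int_\tau^{T_1}\sqrt{b(t)}\,I_\tau(t)\,dt+I_\tau(T_1)\,\Lambda\label{eq:res1}\\
&\le\sqrt{3\tau d}+\sqrt{\frac{\jsm(\theta)}2\int_\tau^{T_1}I_\tau(t)^2\,dt}+I_\tau(T_1)\,\Lambda,\label{eq:res2}
\end{align}
where
\[
\Lambda=\sqrt{\frac2{1-\delta}\Big(\delta e^{-(1-\delta)T_2/2}+2\emgf\Big)}.
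\]
If only $T_1\ge\frac12\log(2+172K^2/\delta)$, the same bounds hold with the factor $\delta$ in front of the exponential replaced by $d/3$.
\end{theorem}

The estimate behind our proof concerns a general Gaussian convolution. Let $\xi\sim\rho$ and $G\sim\gamma_v$ be independent under $\PP$, and let $\mu=\rho*\gamma_v$ be the law of $\xi+G$. Given a probability measure $\nu=f\mu$, consider the tilted probability $\QQ=f(\xi+G)\,\PP$. Under $\QQ$, the sum $\xi+G$ has law $\nu$. The law of $\xi$, and the law of $\xi+G$ given $\xi=x$, are respectively
\[
\hat\nu=(f*\gamma_v)\,\rho
\qquad\text{and}\qquad
\nu^x=\frac{f\,\gamma_{x,v}}{(f*\gamma_v)(x)} .
\]
In words, $\hat\nu$ is obtained from $\nu$ by sampling the signal from its posterior. Since $\KL\QQ\PP=\KL\nu\mu$, the chain rule reads
\begin{equation}\label{eq:chain}
\KL\nu\mu=\KL{\hat\nu}\rho+\int\KL{\nu^x}{\gamma_{x,v}}\,d\hat\nu(x).
\end{equation}
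The first term on the right is a small fraction of the total when the noise is large.

\begin{theorem}\label{thm:contraction}
Let $0<\eta<1$, and suppose that $\E\exp\big(\frac{64|\xi|^2}{\eta v}\big)\le2$. Then, for every $\nu$ with $\KL\nu\mu<\infty$,
\[
\KL{\hat\nu}\rho\le\eta\,\KL\nu\mu .
\]
\end{theorem}

\subsection{Proof ideas}

\paragraph{Entropy contraction.}
The map $u\mapsto u*\gamma_v$ fixes constants, and on centered functions it has small norm from $L^2(\mu)$ to $L^4(\rho)$. Expanding a fourth power shows that it has norm $1$ on all of $L^2(\mu)$, and this gives the contraction factor $2/3$. To reach the factor $\eta$, we split $G$ into $n$ independent pieces. Each piece must carry at least half as much entropy as $\xi$, so $\xi$ carries at most a fraction $2/(n+2)$ of the total.

\paragraph{From the Gaussian to $p_{T_1}$.}
The Gaussian log-Sobolev and transport inequalities apply to the integrand in \eqref{eq:chain}. With Theorem~\ref{thm:contraction}, they give the following.

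\begin{corollary}\label{cor:ineq}
Under the assumption of Theorem~\ref{thm:contraction},
\[
\KL\nu\mu\le\frac{v}{2(1-\eta)}\,\mathcal I_\mu(\nu)
\qquad\text{and}\qquad
W_2(\nu,\mu)\le\frac{\sqrt{2v\,\KL\nu\mu}}{1-\sqrt\eta}.
\]
\end{corollary}

We will use this with $\mu=p_{T_1}$ and $\eta=\delta/2$.

\paragraph{Analysis of the Langevin stage \eqref{eq:langevin}.}
The first inequality of Corollary~\ref{cor:ineq} controls the entropy of $q_0$, through the next proposition. The second turns this into a bound on $W_2(q_0,p_{T_1})$.

\begin{proposition}\label{prop:langevin}
Assume \ref{a1}--\ref{a2}, and let $\mu=p_{T_1}$ and $\kappa=1-\delta$. If $\mu$ satisfies the log-Sobolev inequality $2\kappa\,\KL\nu\mu\le\mathcal I_\mu(\nu)$, then
\[
\KL{q_0}\mu\le e^{-\kappa T_2/2}\,\KL\gamma\mu+\emgf .
\]
\end{proposition}

\paragraph{Analysis of the reverse stage \eqref{eq:reverse}.}
We run the exact and the learned flow from coupled initial points and apply Gr\"onwall's lemma to their distance.

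\begin{proposition}\label{prop:reverse}
Assume \ref{a1}--\ref{a2}. For $0<\tau\le T_1$,
\[
W_2(p_\tau,p_\theta)\le I_\tau(T_1)\,W_2(p_{T_1},q_0)+\int_\tau^{T_1}\sqrt{b(t)}\,I_\tau(t)\,dt .
\]
\end{proposition}

\section{Concluding remarks}\label{sec:concl}

The proof is short because it uses only what Theorem~\ref{thm:main} needs. First, the noise is large; we do not recover the results of \cite{ccn} at lower noise levels. Second, the transport constant need not be the one given by \cite{ov}. We lose a factor $2$ in the bound on $W_2^2$, and regain it because our bounds on the initial entropy and on the Langevin bias are half of those used in \cite{pmm}. The constant $172$ was kept to match the original statement; the same proof works with $128$.

\appendix

\section{Auxiliary facts}\label{app:aux}

Besides the chain rule, convexity, data processing and Pinsker's inequality for relative entropy, we quote the following textbook facts.

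\begin{enumerate}[label=(F\arabic*)]
\item\label{f:dv} \emph{Variational formula} \cite[Sec.~1.4]{de}. For measurable $\varphi$ bounded from below,
\[
\int\varphi\,d\nu\le\KL\nu\mu+\log\int e^\varphi\,d\mu .
\]
Moreover, $\KL\nu\mu$ is the supremum of $\int\varphi\,d\nu-\log\int e^\varphi d\mu$ over bounded continuous $\varphi$, and hence, by bounded pointwise approximation, over $\varphi\in C_c^\infty(\R^d)$.

\item\label{f:w2} \emph{Wasserstein distance} \cite[Ch.~4 and 6]{villani}. The distance $W_2$ is lower semicontinuous under weak convergence, and
$W_2^2\big(\int\nu^x d\pi(x),\int\mu^x d\pi(x)\big)\le\int W_2^2(\nu^x,\mu^x)\,d\pi(x)$ for any mixing law $\pi$.

\item\label{f:gauss} \emph{Gaussian inequalities} \cite{gross,tal}. We have
\[
\KL\nu{\gamma_{x,v}}\le\frac v2\,\mathcal I_{\gamma_{x,v}}(\nu)
\qquad\text{and}\qquad
W_2^2(\nu,\gamma_{x,v})\le2v\,\KL\nu{\gamma_{x,v}}.
\]

\item\label{f:kolm} \emph{Kolmogorov's equation} \cite[Ch.~5]{friedman}. Let $a$ be a smooth vector field whose derivatives of every positive order are bounded. Let $dZ^x_t=a(Z^x_t)\,dt+\sqrt2\,dB_t$ with $Z_0^x=x$, and let $\varphi\in C_c^\infty$. Then $u_t(x)=\E\varphi(Z_t^x)$ is a classical solution of $\partial_tu=\Delta u+a\cdot\nabla u$, and $u,\nabla u,\nabla^2u$ are bounded on $[0,T]\times\R^d$ for every $T$.
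\end{enumerate}

We also need to know that the score grows at most linearly. With $\xi=e^{-t}X$ and $v=1-e^{-2t}$, we have $p_t(y)=\E\gamma_v(y-\xi)$, and so
\begin{equation}\label{eq:growth}
|\nabla\log p_t(y)|
\le\frac{\E\big[|y-\xi|\,\gamma_v(y-\xi)\big]}{v\,\E\gamma_v(y-\xi)}
\le\frac{\E|y-\xi|}{v}
\le\frac{|y|+K}{1-e^{-2t}} .
\end{equation}
The middle step holds because $\gamma_v(y-\xi)$ is a decreasing function of $|y-\xi|$, so the two have nonpositive covariance.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Theorem~\ref{thm:contraction}, whose proof in Appendix~\ref{app:contraction} is independent of this section.

\begin{proof}[Proof of Corollary~\ref{cor:ineq}]
We may assume that $\nu=f\mu$ has finite relative entropy. By Theorem~\ref{thm:contraction}, \eqref{eq:chain} and \ref{f:gauss},
\[
(1-\eta)\KL\nu\mu\le\int\KL{\nu^x}{\gamma_{x,v}}\,d\hat\nu(x)
\le\frac v2\iint|\nabla\log f|^2\,d\nu^x\,d\hat\nu(x)=\frac v2\,\mathcal I_\mu(\nu).
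\]
For the second inequality, let $R\nu=\hat\nu*\gamma_v$. This is the measure obtained from $\nu=\int\nu^x\,d\hat\nu(x)$ by replacing each $\nu^x$ with $\gamma_{x,v}$. Then
\[
W_2^2(\nu,R\nu)\le2v\,\KL\nu\mu,
\qquad
\KL{R\nu}\mu\le\KL{\hat\nu}\rho\le\eta\,\KL\nu\mu .
\]
The first bound follows from \ref{f:w2}, \ref{f:gauss} and \eqref{eq:chain}, and the second from data processing and Theorem~\ref{thm:contraction}. Hence $R^j\nu\to\mu$ in total variation, and by \ref{f:w2},
\[
W_2(\nu,\mu)\le\sum_{j\ge0}W_2(R^j\nu,R^{j+1}\nu)\le\sqrt{2v\,\KL\nu\mu}\;\sum_{j\ge0}\eta^{j/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:langevin}]
We may assume that $\emgf<\infty$. Let $\ell$ be the Lipschitz constant of $s_\theta(T_1,\cdot)$. Given $\alpha>0$, mollification provides an $\ell$-Lipschitz field $a$ as in \ref{f:kolm} with $|a-s_\theta(T_1,\cdot)|\le\alpha$ everywhere. Fix $\varphi\in C_c^\infty$, let $u_t$ be as in \ref{f:kolm}, and for $0\le t\le T_2$ set
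\[
\lambda_t=e^{\kappa t/2},\qquad
F_t=\frac1{\lambda_t}\log\int e^{\lambda_tu_t}d\mu,\qquad
\nu_t=e^{\lambda_t(u_t-F_t)}\mu,\qquad
w_t=\lambda_t\nabla u_t .
\]
Then $\nu_t$ is a probability measure with $\mathcal I_\mu(\nu_t)=\int|w_t|^2d\nu_t$. Since $x\mapsto Z^x_t$ is $e^{\ell t}$-Lipschitz, $|w_t|\le C$ for a constant $C$ independent of $\alpha$. Differentiating $\lambda_tF_t$ and integrating by parts, we get
\begin{align*}
\lambda_t\dot F_t
&=\frac\kappa2\KL{\nu_t}\mu+\int(\nabla\cdot w_t+a\cdot w_t)\,d\nu_t\\
&=\frac\kappa2\KL{\nu_t}\mu-\mathcal I_\mu(\nu_t)+\int w_t\cdot(a-\nabla\log\mu)\,d\nu_t\\
&\le\frac\kappa2\KL{\nu_t}\mu-\frac12\mathcal I_\mu(\nu_t)+\frac12\int|\mathcal E_{T_1}|^2\,d\nu_t+C\alpha .
\end{align*}
Both operations are justified because $u,\nabla u,\nabla^2u$ are bounded, while $a$ and $\nabla\log\mu$ grow at most linearly, by \eqref{eq:growth}, and are thus $\mu$-integrable.

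By assumption $\mathcal I_\mu(\nu_t)\ge2\kappa\KL{\nu_t}\mu$, and by \ref{f:dv} we have $\int|\mathcal E_{T_1}|^2d\nu_t\le\kappa(\KL{\nu_t}\mu+\emgf)$. The entropy terms cancel, leaving $\dot F_t\le\frac\kappa2e^{-\kappa t/2}\emgf+C\alpha$. Applying \ref{f:dv} to $\lambda_{T_2}u_{T_2}$ and integrating this bound, we obtain
\[
\int u_{T_2}\,d\gamma
\le\frac{\KL\gamma\mu}{\lambda_{T_2}}+F_{T_2}
\le e^{-\kappa T_2/2}\KL\gamma\mu+\log\int e^\varphi d\mu+\emgf+C\alpha T_2 .
\]
When the diffusion with drift $a$ and the solution of \eqref{eq:langevin} share their initial point and Brownian motion, they differ by at most $\alpha T_2e^{\ell T_2}$ at time $T_2$. So the left side tends to $\int\varphi\,dq_0$ as $\alpha\to0$. Taking this limit, and then the supremum over $\varphi$ in \ref{f:dv}, proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reverse}]
Take any coupling of $U_0\sim p_{T_1}$ and $Y_0\sim q_0$. For $0\le t\le T_1-\tau$, let $Y_t$ solve the equation in \eqref{eq:reverse}, and let $\dot U_t=U_t+\nabla\log p_{T_1-t}(U_t)$. The latter velocity field is smooth and has linear growth by \eqref{eq:growth}, so it generates a flow of diffeomorphisms $\Phi_t$. By \eqref{eq:fp} and Liouville's formula, $p_{T_1-t}(\Phi_t(x))\det\nabla\Phi_t(x)$ is constant in $t$. Hence $U_t\sim p_{T_1-t}$.

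Adding and subtracting $s_\theta(T_1-t,U_t)$ and using \ref{a1}, we have for almost every $t$
\[
\frac d{dt}|U_t-Y_t|\le\big(1+L_s(T_1-t)\big)|U_t-Y_t|+|\mathcal E_{T_1-t}(U_t)| .
\]
Gr\"onwall's lemma and the substitution $t\mapsto T_1-t$ give
\[
|U_{T_1-\tau}-Y_{T_1-\tau}|\le I_\tau(T_1)|U_0-Y_0|+\int_\tau^{T_1}I_\tau(t)\,|\mathcal E_t(U_{T_1-t})|\,dt .
\]
Take $L^2$ norms, apply Minkowski's inequality, and minimize over the coupling.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\xi=e^{-T_1}X$ and $v=1-e^{-2T_1}$, so that $\mu=p_{T_1}$. Put $\eta=\delta/2$ and
\[
r=\frac1{e^{2T_1}-1}=\frac{e^{-2T_1}}v=\frac1v-1 .
\]
Either condition on $T_1$ gives $r\le1$ and $128\,rK^2\le\delta$. Since $64|\xi|^2/(\eta v)=128\,r|X|^2/\delta$, Corollary~\ref{cor:ineq} applies. We have $v\le1$ and $2(1-\sqrt\eta)^2=1-\delta+(1-2\sqrt\eta)^2\ge1-\delta$, so the corollary yields
\[
2(1-\delta)\KL\nu\mu\le\mathcal I_\mu(\nu),
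\qquad
W_2^2(\nu,\mu)\le\frac4{1-\delta}\KL\nu\mu .
\]
Together with Proposition~\ref{prop:langevin}, these inequalities give
\begin{equation}\label{eq:init}
W_2^2(q_0,\mu)\le\frac2{1-\delta}\Big(2\KL\gamma\mu\,e^{-(1-\delta)T_2/2}+2\emgf\Big).
\end{equation}
By convexity and the formula for the relative entropy of two Gaussians,
\[
2\KL\gamma\mu\le2\,\E\,\KL\gamma{\gamma_{\xi,v}}=r\,\E|X|^2+d\big(r-\log(1+r)\big).
\]
As $r-\log(1+r)\le r^2/2\le r/2$, the right side is at most $r(K^2+d/2)$, which is at most $\delta$ under the first condition on $T_1$. Under the second condition, the right side is at most $\frac1{128}+d(1-\log2)\le\frac d3$. In both cases \eqref{eq:init} shows that $W_2(q_0,p_{T_1})\le\Lambda$.

Finally, coupling $X$ with $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,Z$ gives $W_2^2(p,p_\tau)\le\tau^2K^2+2\tau d\le3\tau d$. The triangle inequality and Proposition~\ref{prop:reverse} now give \eqref{eq:res1}, and \eqref{eq:res2} follows by Cauchy--Schwarz.
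\end{proof}

\section{Proof of Theorem~\ref{thm:contraction}}\label{app:contraction}

We first obtain a fixed contraction factor.

\begin{lemma}\label{lem:twothirds}
If $\E e^{32|\xi|^2/v}\le2$ and $\KL\nu\mu<\infty$, then $\KL{\hat\nu}\rho\le\frac23\KL\nu\mu$.
\end{lemma}

\begin{proof}
Write $\nu=f\mu$ and $u=\sqrt f$. Let $m=\int u\,d\mu$, and let $\beta=1-m^2$ be the variance of $u$ under $\mu$. Put $z=u*\gamma_v-m$, so that $\E z(\xi)=0$ and
\[
z(x)=\int(u-m)\Big(\frac{\gamma_{x,v}}\mu-1\Big)d\mu .
\]
Let $\xi'$ be an independent copy of $\xi$. By Cauchy--Schwarz, and Jensen's inequality in the form $1/\mu\le\E[1/\gamma_{\xi',v}]$,
\[
z(x)^2\le\beta\Big(\int\frac{\gamma_{x,v}(y)^2}{\mu(y)}\,dy-1\Big)
\le\beta\,\E\Big[\int\frac{\gamma_{x,v}(y)^2}{\gamma_{\xi',v}(y)}\,dy-1\Big]
=\beta\,\E\big[e^{|x-\xi'|^2/v}-1\big].
\]
The variable $A=32(|\xi|^2+|\xi'|^2)/v$ satisfies $\E e^A\le4$ and $|\xi-\xi'|^2/v\le A/16$. By convexity, $e^{A/16}-1\le(e^{A/2}-1)/8$. Therefore
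\[
\E z(\xi)^4\le\beta^2\,\E\big(e^{A/16}-1\big)^2\le\frac{\beta^2}{64}\,\E e^A\le\frac{\beta^2}{16},
\qquad\text{and hence}\qquad
\E z(\xi)^2\le\frac\beta4 .
\]
We expand $(m+z)^4$ and use $\E z(\xi)=0$ and $4mz^3\le2m^2z^2+2z^4$ to get
\begin{equation}\label{eq:hyper}
\E\big[(u*\gamma_v)(\xi)^4\big]\le m^4+8m^2\,\E z(\xi)^2+3\,\E z(\xi)^4\le(m^2+\beta)^2=1 .
\end{equation}
Now let $g=f*\gamma_v=d\hat\nu/d\rho$. Both entropies below are finite by \eqref{eq:chain}, so Jensen's inequality under $\QQ$ gives
\[
\frac34\KL{\hat\nu}\rho-\frac12\KL\nu\mu
=\E_\QQ\log\frac{g(\xi)^{3/4}}{u(\xi+G)}
\le\log\E\big[g(\xi)^{3/4}\,(u*\gamma_v)(\xi)\big].
\]
The last expectation is at most $1$, by H\"older's inequality, $\E g(\xi)=1$ and \eqref{eq:hyper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
Let $n=\lfloor2/\eta\rfloor\ge2$, and realize $G$ as $G_1+\dots+G_n$, where the $G_i\sim\gamma_{v/n}$ and $\xi$ are independent under $\PP$. For a random vector $V$, let $D(V)$ be the relative entropy of its law under $\QQ$ with respect to its law under $\PP$. Thus $D(\xi)=\KL{\hat\nu}\rho$ and $D(\xi,G_1,\dots,G_n)=\KL\nu\mu<\infty$.

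The relative density of the pair $(\xi,G_i)$ is $f_1(\xi+G_i)$, where $f_1=f*\gamma_{v-v/n}$. Since $32n/v\le64/(\eta v)$, Lemma~\ref{lem:twothirds} applies with $(f_1,v/n)$ in place of $(f,v)$. It gives $D(\xi)\le\frac23D(\xi,G_i)$, that is,
\[
D(\xi,G_i)-D(\xi)\ge\tfrac12D(\xi).
\]
Entropy relative to a product measure is superadditive: if $\pi$ has marginals $\pi_i$, then
\[
\KL\pi{\gamma_{v/n}^{\otimes n}}
=\KL\pi{\pi_1\otimes\dots\otimes\pi_n}+\sum_{i=1}^n\KL{\pi_i}{\gamma_{v/n}}
\ge\sum_{i=1}^n\KL{\pi_i}{\gamma_{v/n}} .
\]
We apply this to the law of $(G_1,\dots,G_n)$ given $\xi$ under $\QQ$, and average over $\xi\sim\hat\nu$. By the chain rule, the result is
\[
\KL\nu\mu-D(\xi)\ge\sum_{i=1}^n\big(D(\xi,G_i)-D(\xi)\big)\ge\frac n2\,D(\xi).
\]
Hence $D(\xi)\le\frac2{n+2}\KL\nu\mu\le\eta\,\KL\nu\mu$.
\end{proof}

\end{document}
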